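\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\be}{\bm e}
\newcommand{\bn}{\bm n}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}
\newcommand{\bX}{\bm X}
\newcommand{\bD}{\bm D}
\newcommand{\bS}{\bm \sigma}
\newcommand{\bph}{\bm \varphi}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}

\begin{document}
\begin{frontmatter}

\title{Lower bounds for the Gr\"onwall factor of the deep neural network/meshfree method for planar fluid-structure interaction with a stationary interface}
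\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask whether the Gr\"onwall factor $\exp(CT/\nu)$, where $\nu$ is the kinematic viscosity, can be removed from the error estimates of Zhu, Hu and Sun for the deep neural network (DNN)/meshfree method applied to fluid-structure interaction (FSI) with a stationary interface. We work in two dimensions, with a smooth elastic body immersed in a rectangle or a smooth domain. The exact solution is smooth, its fluid velocity is independent of $\nu$, and the errors are bounded in the classical norms used in those estimates. The answer is decided by the sign of the normal velocity on the interface. If the fluid velocity never points out of the structure, the estimates hold uniformly in $\nu$. If it does so at a single point at the final time, then in every estimate of the error by a positive power of the least-squares loss, the constant grows faster than any power of $1/\nu$. This holds for all positive densities and Lam\'e constants, and already for a uniform translation. For a disc expanding in a radial flow, the constant is at least $\exp(c/\nu)$ as $\nu\to0$. In a concentric circular container it is at least $\exp(cT/\nu)$ for every $T$, so the original factor has the correct order. The lower bounds hold for $\tanh$ networks. They come from an instability of the model: flow through the stationary interface amplifies the Scholte wave.
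\end{abstract}

\end{frontmatter}

\section{Introduction}
Fluid-structure interaction (FSI) problems couple a viscous fluid to an elastic body through conditions on their common boundary. A common simplification keeps this interface fixed. The simplified model is convenient for meshfree methods based on deep neural networks (DNNs), since one network can be assigned to each subdomain and all equations can be placed in one least-squares (LS) loss. Such a method is justified by a stability estimate, which bounds the error in terms of the loss. For flows at high Reynolds number, the value of this estimate depends on how its constant behaves when the kinematic viscosity $\nu$ is small.

The use of stability estimates for physics-informed neural networks was systematized by Mishra and Molinaro~\cite{MM}. For the periodic Navier-Stokes equations, De Ryck, Jagtap and Mishra~\cite{DJM} obtained a Gr\"onwall rate governed by the velocity gradient, with no inverse power of $\nu$, even when different networks meet at an artificial interface. Zhu, Hu and Sun~\cite[Theorems 4.6 and 4.8]{ZHS} proved for the FSI problem that the squared energy error is bounded by the square root of the loss. They absorb the convective term into the viscous dissipation, which costs a factor $\exp(C\|\bv\|_\infty^2T/\nu)$, where $\bv$ is the fluid velocity. Later estimates cover two-phase flows with moving interfaces~\cite{Zhai} and the heat-wave system, which has no convection~\cite{GRV}. All of these are upper bounds, and a comparison with~\cite{DJM} suggests that the factor in~\cite{ZHS} is an artifact of the proof.

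In this work, we show that it is not. We consider planar problems with a smooth immersed interface $\Gamma$, a rectangular or smooth container, and a smooth velocity $\bv$ independent of $\nu$. Let $\bn$ point from the structure into the fluid, and let $K_\beta$ be the best constant in the estimate $\text{error}^2\le K_\beta\,\text{loss}^\beta$ under the a priori bounds used in~\cite{ZHS}. If $\bv\cdot\bn\le0$ on $\Gamma\times[0,T]$, then $K_{1/2}$ is bounded as $\nu\to0$ (Theorem~\ref{thm:upper}). If $\bv\cdot\bn>0$ somewhere on $\Gamma$ at time $T$, then $K_\beta$ exceeds every power of $1/\nu$, for every $\beta>0$ and however stiff or heavy the structure is (Theorem~\ref{thm:general}). For a disc expanding in a concentric container, $\log K_{1/2}$ is bounded above and below by multiples of $T/\nu$ as $\nu\to0$ (Theorem~\ref{thm:disc}).

The upper bound is a short energy argument, and the term $\int_\Gamma(\bv\cdot\bn)|\be|^2$ appearing in it is familiar. Its analogue in the energy balance is cancelled by an additional interface term in the model of Lions~\cite{Lions,BGLT}, and it motivates backflow conditions on open boundaries~\cite{BM}. However, an unsigned term in an energy identity does not show that errors grow. Our main observation is that every normal flow out of the structure produces a growing interface mode, which for slow flows is a perturbed Scholte wave~\cite{Scholte}. Unlike the classical instabilities of compliant walls~\cite{Benjamin}, it needs no tangential flow. To our knowledge, this instability and the resulting lower bounds are new. We localize the mode by geometric optics in the manner of Lax~\cite{Lax}, and we treat the nonlinearity by the high-order expansion of Grenier~\cite{Grenier,DG}. The use of short-wave instabilities to exclude H\"older stability is also known~\cite{Metivier}. To apply these ideas to an arbitrary interface, we prove a resolvent estimate for the coupled problem that is uniform in $\nu$.

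The paper proceeds as follows. Section~\ref{sec:model} gives the model and two exact solutions. Section~\ref{sec:method} recalls the LS formulation and defines $K_\beta$. Section~\ref{sec:error} proves the upper bound, develops an abstract framework for lower bounds, and applies it to a general interface and to the disc. Section~\ref{sec:conclusions} lists what remains open.

\section{Model description}\label{sec:model}
\subsection{The FSI model}
Let $\Omega\subset\mathbb R^2$ be a rectangle or a bounded domain with $C^\infty$ boundary. The structure occupies the interior $\Omega_s$ of a $C^\infty$ Jordan curve $\Gamma$, with $\overline{\Omega_s}\subset\Omega$, and the fluid occupies $\Omega_f:=\Omega\setminus\overline{\Omega_s}$. The unit normal $\bn$ on $\Gamma$ points into $\Omega_f$. We divide all material constants by the fluid density, so that $\rho_f=1$ and $\mu_f=\nu\in(0,1]$. The constants $\rho_s,\mu_s,\lambda_s>0$ are arbitrary and fixed. With $\bD$ the symmetric gradient, let
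\[
\bS_f(\bv,p):=-p\bm I+2\nu\bD(\bv),\qquad
\bS_s(\bu):=2\mu_s\bD(\bu)+\lambda_s(\nabla\cdot\bu)\bm I .
\]
The model of~\cite{ZHS} in the immersed case is
\begin{equation}\label{eq:model}
\left\{\begin{array}{rcll}
\partial_t\bv+\bv\cdot\nabla\bv-\nabla\cdot\bS_f(\bv,p)&=&\bm f_f,&\text{in }\Omega_f\times(0,T],\\
\nabla\cdot\bv&=&0,&\text{in }\Omega_f\times(0,T],\\
\rho_s\partial_t^2\bu-\nabla\cdot\bS_s(\bu)&=&\bm f_s,&\text{in }\Omega_s\times(0,T],\\
\bv-\partial_t\bu&=&\bm g_1,&\text{on }\Gamma\times[0,T],\\
(\bS_s(\bu)-\bS_f(\bv,p))\bn&=&\bm g_2,&\text{on }\Gamma\times[0,T],
\end{array}\right.
\end{equation}
with $\bv$ prescribed on $\partial\Omega$ and $\bv,\bu,\partial_t\bu$ prescribed at $t=0$.

Throughout, the exact solution is $C^\infty$ up to the boundary and \emph{$\bv$ does not depend on $\nu$}. The other unknowns and the data may depend on $\nu$, as they do for a manufactured solution. We write $\|\cdot\|$ for the spatial $L^2$ norm over the set on which a function is defined. Constants $c,C>0$ never depend on $\nu$.

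\subsection{Examples of exact solutions}
The following solutions have $\bm f_f=\bm f_s=\bm g_1=\bm g_2=\bm 0$. The first is the uniform translation
\begin{equation}\label{eq:translation}
\bv=\bm V,\qquad p=0,\qquad \bu=t\bm V,\qquad \bm V\in\mathbb R^2\setminus\{\bm 0\},
\end{equation}
for any $\Gamma$. In the second, $\Omega_s$ is the unit disc, $U\in\mathbb R$, and
\begin{equation}\label{eq:disc}
\bv=\frac{U\bx}{|\bx|^2},\quad \bu=Ut\bx,\quad
p=\frac{U^2}{2}\Big(1-\frac1{|\bx|^2}\Big)-2\nu U-2(\mu_s+\lambda_s)Ut .
\end{equation}
The disc expands if $U>0$ and contracts if $U<0$.

\section{DNN/meshfree method and its stability constant}\label{sec:method}
\subsection{The least-squares formulation}
Write an approximation as $(\bv+\be,p+q,\bu+\bw)$, and call $Z:=(\be,q,\bw)$ its error. Its residuals are $\cL Z+\cQ(Z,Z)$ and $\cB Z$, where
\begin{align*}
\cL Z&:=\big(\partial_t\be+\bv\cdot\nabla\be+\be\cdot\nabla\bv-\nabla\cdot\bS_f(\be,q),\ \ \rho_s\partial_t^2\bw-\nabla\cdot\bS_s(\bw)\big),\\
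\cB Z&:=\big(\nabla\cdot\be,\ \ (\be-\partial_t\bw)|_\Gamma,\ \ (\bS_s(\bw)-\bS_f(\be,q))\bn|_\Gamma,\ \ \be|_{\partial\Omega}\big),\\
\cQ(Z,Z')&:=(\be\cdot\nabla\be',\ \bm 0).
\end{align*}
The energy of the error and the loss are
\begin{align*}
E(t)&:=\|\be\|^2+\rho_s\|\partial_t\bw\|^2+2\mu_s\|\bD(\bw)\|^2+\lambda_s\|\nabla\cdot\bw\|^2,\\
\cR(Z)&:=E(0)+\|\bw(0)\|^2+\int_0^T\big(\|\cL Z+\cQ(Z,Z)\|^2+\|\cB Z\|^2\big)\dd t .
\end{align*}
This is the LS functional of~\cite{ZHS} for the wave-type structural equation, with unit weights. The DNN/meshfree method minimizes a sampled version of it over networks.

\subsection{The stability constant}
The constants in~\cite{ZHS} depend on classical norms of the networks. Accordingly, we call $Z$ \emph{admissible} if
\[
\|\be\|_{C^2(\overline{\Omega_f}\times[0,T])}+\|q\|_{C^1(\overline{\Omega_f}\times[0,T])}+\|\bw\|_{C^2(\overline{\Omega_s}\times[0,T])}\le1 .
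\]
For $\beta>0$, let $K_\beta(\nu,T)\in[0,\infty]$ be the smallest constant such that
\begin{equation}\label{eq:K}
\int_0^TE(t)\dd t\le K_\beta(\nu,T)\,\cR(Z)^\beta\qquad\text{for all admissible }Z .
\end{equation}
The stability estimate behind \cite[Theorem 4.6]{ZHS} gives \eqref{eq:K} with $\beta=1/2$.

\begin{remark}
Our lower bounds use smooth errors for which the admissibility inequality is strict. Networks with one hidden $\tanh$ layer approximate smooth functions in $C^2$ on compact sets~\cite[Theorem 4.1]{Pinkus}, so the same bounds hold if \eqref{eq:K} is required only for such networks. They concern the continuous loss, and therefore are not removed by taking more sampling points. They are unaffected by weights lying between two fixed powers of $\nu$. They also apply to the parabolic-like formulation of~\cite{ZHS}, whose loss reduces to $\cR$ when the structural velocity is chosen as $\partial_t(\bu+\bw)$.
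\end{remark}

\section{Error analysis}\label{sec:error}
\subsection{The upper bound}
Let $Z$ be admissible, and put $r(t):=\|\cL Z+\cQ(Z,Z)\|+\|\cB Z\|$. Multiply the fluid residual by $\be$ and the structural residual by $\partial_t\bw$, and integrate by parts. This gives
\begin{equation}\label{eq:energy}
\frac12E'+2\nu\|\bD(\be)\|^2\le\frac12\int_\Gamma(\bv\cdot\bn)|\be|^2\dd s+CE+Cr .
\end{equation}
Here $CE$ bounds the integral of $(\be\cdot\nabla(\bv+\be))\cdot\be$. Each of the other omitted terms, including those on $\partial\Omega$, is a residual times a function bounded by admissibility. Let
\[
U_+:=\max\Big\{0,\ \max_{\Gamma\times[0,T]}\bv\cdot\bn\Big\}.
\]

\begin{thm}\label{thm:upper}
There is a constant $C_0$, depending only on $\Omega_f$, such that for $0<\beta\le1/2$,
\[
K_\beta(\nu,T)\le C\exp\big(2\beta C_0U_+^2T/\nu\big).
\]
\end{thm}
\begin{proof}
The trace inequality and Korn's second inequality give $\|\be\|_{L^2(\Gamma)}^2\le C\|\be\|(\|\bD(\be)\|+\|\be\|)$. By Young's inequality, \eqref{eq:energy} becomes $E'\le(C_0U_+^2/\nu+C)E+Cr$. Admissibility gives $E\le C$, so $E(0)+\int_0^Tr\dd t\le C\cR^{1/2}$. Gr\"onwall's inequality proves the claim for $\beta=1/2$. The other cases follow from $\int_0^TE\le C(\int_0^TE)^{2\beta}$.
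\end{proof}

\subsection{Growing modes on a flat interface}\label{sec:flat}
Set $\bX:=\bx/\nu$ and $\tau:=(t-T)/\nu\in[-T/\nu,0]$, and replace $\bw$ by $\bw/\nu$. We multiply the interior residuals by $\nu$ and leave the others unchanged. The operators $\cL,\cB,\cQ$ then keep their form, with unit viscosity, on the dilated sets $\Omega^\nu,\Omega_f^\nu,\Omega_s^\nu,\Gamma^\nu$. Their coefficient $\bv(\nu\bX,T+\nu\tau)$ varies slowly. We use these variables from now on, unless stated otherwise.

The local model has $\bX=(X,Y)$, the fluid in $Y>0$, the structure in $Y<0$, and a constant velocity $\bv=(W,U)$. Acting on $e^{\ii kX+s\tau}Z(Y)$, the operator $\cL$ and the first three components of $\cB$ define an ordinary differential operator $\cM(k,s)$. Let $\RE s>0$ and $k>0$; negative $k$ are covered by complex conjugation. Using principal square roots, define
\begin{gather*}
\tilde s:=s+\ii kW,\qquad m:=-\frac U2+\sqrt{\frac{U^2}4+k^2+\tilde s},\qquad \zeta:=\frac sk,\\
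\alpha:=\sqrt{1+\frac{\zeta^2}{c_p^2}},\quad\gamma:=\sqrt{1+\frac{\zeta^2}{c_s^2}},\quad
c_p:=\sqrt{\frac{\lambda_s+2\mu_s}{\rho_s}},\quad c_s:=\sqrt{\frac{\mu_s}{\rho_s}}.
\end{gather*}

First consider the two half-lines separately, with $\be(0)$ and $s\bw(0)$ prescribed. A given divergence $d$ is removed by subtracting $(d/(\ii k),0)$ from $\be$. The characteristic roots are $\pm k,-m,m+U$ in the fluid and $\pm k\alpha,\pm k\gamma$ in the structure. In each case two roots lie on each side of the imaginary axis, and the energy identity shows that a decaying solution with zero data vanishes. Hence both problems have unique Schwartz solutions for Schwartz data. These solutions are smooth in $k$ and holomorphic in $s$.

Represent a vector $(-\ii a_1,a_2)$ at $Y=0$ by $\bm a=(a_1,a_2)^T$. The decaying solutions of the homogeneous fluid equations are
\[
\be=(\ii\phi'/k,\phi),\qquad \phi=A_1e^{-kY}+A_2e^{-mY},\qquad q=\frac{\tilde s-Uk}{k}A_1e^{-kY}.
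\]
The boundary velocity is $\bm a$ when $A_1=(ma_2-ka_1)/(m-k)$ and $A_2=k(a_1-a_2)/(m-k)$. Since $\tilde s-Uk=(m-k)(m+k+U)$, the traction $-\bS_f\bn$ is $N_f\bm a$, where
\[
N_f=\begin{pmatrix}m+k&k-m\\ k-m-U&m+k+\tilde s/k\end{pmatrix}.
\]
This formula extends to $m=k$ by continuity. In the structure, the decaying solutions $(\ii,\alpha)e^{k\alpha Y}$ and $(\ii\gamma,1)e^{k\gamma Y}$ have tractions $\mu_sk(2\ii\alpha,1+\gamma^2)$ and $\mu_sk(\ii(1+\gamma^2),2\gamma)$. Thus the boundary velocity $\bm a$ produces the traction $\bS_s\bn=N_s\bm a$, where
\[
N_s=\frac{\mu_s}{\zeta(\alpha\gamma-1)}
\begin{pmatrix}\alpha(\gamma^2-1)&1+\gamma^2-2\alpha\gamma\\ 1+\gamma^2-2\alpha\gamma&\gamma(\gamma^2-1)\end{pmatrix}.
\]
The denominator does not vanish, because $\alpha^2\gamma^2=1$ forces $\zeta^2\le0$. Consequently, $\cM(k,s)$ is invertible exactly when
\[
\mathcal D(k,s):=\det(N_f+N_s)\ne0 .
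\]
Define the largest growth rate by
\[
\Lambda(U,W):=\sup\big(\{0\}\cup\{\RE s:\ \RE s>0,\ \mathcal D(k,s)=0\text{ for some }k>0\}\big).
\]

\begin{lemma}\label{lem:scholte}
Let $\rho_s,\mu_s,\lambda_s>0$ and $W\in\mathbb R$. If $U\le0$, then $\Lambda(U,W)=0$. If $U>0$, then $0<\Lambda(U,W)\le CU^2$ with an absolute constant $C$.
\end{lemma}
\begin{proof}
A mode satisfies $\RE s\,\|\be\|^2+2\|\bD(\be)\|^2\le\frac U2|\be(0)|^2$. Moreover, $|\be(0)|^2\le2\|\be\|\|\be'\|\le C\|\be\|\|\bD(\be)\|$ by Korn's inequality on a half-plane. This proves the upper bounds.

Let $U>0$, fix $\zeta$, and let $k\to0$. Then $m\to0$, the matrix $N_s$ is unchanged, and
\[
N_f\longrightarrow\begin{pmatrix}0&0\\-U&\zeta+\ii W\end{pmatrix}.
\]
We have the identity
\[
\alpha\gamma(\gamma^2-1)^2-(1+\gamma^2-2\alpha\gamma)^2=(\alpha\gamma-1)\big[(1+\gamma^2)^2-4\alpha\gamma\big].
\]
It shows that $\mathcal D(k,k\zeta)\to\mu_sH(\zeta)/(\zeta^2(\alpha\gamma-1))$, locally uniformly in $\RE\zeta>0$, where
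\[
H(\zeta):=\mu_s\big[(1+\gamma^2)^2-4\alpha\gamma\big]+\zeta(\zeta+\ii W)\alpha(\gamma^2-1)+U\zeta(1+\gamma^2-2\alpha\gamma).
\]
For $U=W=0$, the equation $H=0$ is Scholte's equation for an incompressible fluid. By Hurwitz's theorem, it suffices to find a zero of $H$ with positive real part. By conjugation we may assume $W\ge0$.

We apply the argument principle in the first quadrant. The function $H$ extends continuously to its closure, and
\[
H\sim2\mu_s(c_s^{-2}-c_p^{-2})\zeta^2\quad(\zeta\to0),\qquad H\sim\frac{\zeta^5}{c_pc_s^2}\quad(\zeta\to\infty).
\]
On the positive real axis, $\IM H=W\zeta\alpha(\gamma^2-1)$, which is positive if $W>0$. If $W=0$, either $H$ has a positive zero and we are done, or $H>0$ on this axis. On the axis $\zeta=\ii y$, each of $\alpha,\gamma$ is nonnegative or a positive multiple of $\ii$, and
\begin{align*}
\IM H&=Uy\big[(\gamma-\alpha)^2+1-\alpha^2\big],&&0<y\le c_s,\\
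\RE H&=\mu_s(1-|\gamma|^2)^2+y(y+W)\alpha(1+|\gamma|^2)+2Uy\alpha|\gamma|,&&c_s\le y\le c_p,\\
\RE H&=\mu_s\big[(1-|\gamma|^2)^2+4|\alpha\gamma|\big],&&c_p\le y .
\end{align*}
All three expressions are positive; at $y=c_p$ we use $|\gamma|^2=1+\lambda_s/\mu_s>1$. Therefore $H$ avoids $(-\infty,0]$ on both half-axes. Its principal argument tends to $0$ at both ends of the real half-axis. On the imaginary half-axis it tends to $\pi$ as $y\to0$ and to $\pi/2$ as $y\to\infty$.

Now traverse the real half-axis, a large arc, the imaginary half-axis, and a small arc. The increments of $\arg H$ tend to $0$, $5\pi/2$, $\pi/2$ and $-\pi$. Their sum is $2\pi$, so $H$ has a zero in the open quadrant.
\end{proof}

\subsection{Abstract framework}\label{sec:abstract}
We return to the curved interface. Let $\Lambda_T$ be the supremum of $\Lambda(U,W)$ over the points of $\Gamma$, where $U$ and $W$ are the normal and tangential components of $\bv(\cdot,T)$. It is finite by Lemma~\ref{lem:scholte}. On the dilated domains we use the space $\mathbb X$ with norm
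\[
\|Z\|_{\mathbb X}:=\|\be\|_{H^3(\Omega_f^\nu)}+\nu\|q\|_{H^2(\Omega_f^\nu)}+\|\bw\|_{H^3(\Omega_s^\nu)},
\]
and the space $\mathbb Y:=H^1(\Omega_f^\nu)^2\times H^1(\Omega_s^\nu)^2$. The Sobolev, trace and extension constants of these domains are uniform in $\nu$. In particular,
\begin{equation}\label{eq:bilinear}
\|\cQ(Z,Z')\|_{\mathbb Y}\le C\|Z\|_{\mathbb X}\|Z'\|_{\mathbb X}.
\end{equation}

Replace $\partial_\tau$ by $s$ and freeze $\bv$ at time $T$. This gives the problem
\begin{equation}\label{eq:frozen}
\cL(s)Z=F,\qquad\cB(s)Z=0,
\end{equation}
which we consider for $s$ in a compact subset of $\{\RE s>0\}$. Put $\bz:=\be$ in the fluid and $\bz:=s\bw$ in the structure, and let
\[
\mathbb V:=\{\bz\in H_0^1(\Omega^\nu)^2:\ \nabla\cdot\bz=0\text{ in }\Omega_f^\nu\}.
\]
The weak form of \eqref{eq:frozen} is $\cA(\bz,\bph)=\int F\cdot\overline\bph$ for all $\bph\in\mathbb V$, where
\begin{align*}
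\cA(\bz,\bph):={}&\int_{\Omega_f^\nu}(s\bz+\bv\cdot\nabla\bz+\bz\cdot\nabla\bv)\cdot\overline\bph+2\bD(\bz):\bD(\overline\bph)\\
&+\int_{\Omega_s^\nu}\rho_ss\,\bz\cdot\overline\bph+s^{-1}\bS_s(\bz):\bD(\overline\bph).
\end{align*}
A weak solution determines a unique pressure, since the divergence maps $H_0^1(\Omega^\nu)^2$ onto $L^2(\Omega_f^\nu)$. We have $\RE s^{-1}>0$ and $\nabla\bv=O(\nu)$. Hence Korn's first inequality gives, for small $\nu$,
\begin{equation}\label{eq:garding}
c\|\bz\|_{H^1}^2\le\RE\cA(\bz,\bz)+C\|\bz\|_{L^2(\Gamma^\nu)}^2 .
\end{equation}

Weak solutions also satisfy the regularity estimate
\begin{equation}\label{eq:reg}
\|Z\|_{\mathbb X}\le C\big(\|\bz\|_{H^1}+\|F\|_{\mathbb Y}\big).
\end{equation}
To obtain it, we sum local elliptic estimates over balls of unit size, on which the geometry is uniformly bounded. On a ball centered on $\Gamma^\nu$, any $L^2$ function on the fluid part extends to a function of mean zero, which is the divergence of an $H_0^1$ field. This bounds $q$ locally in $L^2$. After flattening $\Gamma^\nu$, difference quotients and \eqref{eq:garding} bound the tangential derivatives, and the equations give the normal ones. Elsewhere we use the usual Stokes and Lam\'e estimates, except at the corners of a rectangle. There we apply to the localized stream function the following result~\cite{BR}: on a rectangle, the solution in $H_0^2$ of $\Delta^2\psi=f$ satisfies $\|\psi\|_{H^3}\le C\|f\|_{H^{-1}}$ and $\|\psi\|_{H^4}\le C\|f\|$. Altogether we control $\be$ and $\bw$ in $H^3$, $\nabla q$ in $H^1$, and $q$ in $L^2(\Gamma^\nu)$. Poincar\'e's inequality then bounds $\nu\|q\|$.

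\begin{lemma}\label{lem:resolvent}
Let $S$ be a compact subset of $\{\RE s>\Lambda_T\}$. For small $\nu$, $s\in S$ and $F\in\mathbb Y$, problem \eqref{eq:frozen} has a unique solution $Z=G(s)F$, and $\|G(s)F\|_{\mathbb X}\le C\|F\|_{\mathbb Y}$.
\end{lemma}
\begin{proof}
By \eqref{eq:garding}, the weak problem is Fredholm of index zero. In view of \eqref{eq:reg}, it suffices to prove $\|\bz\|_{H^1}\le C\|F\|$. Suppose that this fails. Then there are $\nu_j\to0$, $s_j\to s\in S$, and solutions with $\|\bz_j\|_{H^1}=1$ and $\|F_j\|\le1/j$. By \eqref{eq:garding}, $\|\bz_j\|_{L^2(\Gamma^{\nu_j})}\ge c$ for large $j$.

\emph{Step 1: a limit on the flat interface.}
Let $\omega(\bX):=(1+|\bX|)^{-3/2}$. The length of $\Gamma^\nu$ inside any ball of radius $r$ is at most $Cr$. Therefore the integral of $\omega(\bX-\bX')$ over $\bX'\in\Gamma^\nu$ is bounded uniformly in $\bX$ and $\nu$. We claim that some $\bX_j\in\Gamma^{\nu_j}$ satisfies
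\[
\int\omega(\bX-\bX_j)\big(|\bz_j|^2+|\nabla\bz_j|^2+j^2|F_j|^2\big)\dd\bX
\le C\int_{\Gamma^{\nu_j}\cap B(\bX_j,1)}|\bz_j|^2 .
\]
Indeed, after integration over all $\bX_j\in\Gamma^{\nu_j}$, the left integral is bounded above and the right integral is bounded below.

Renormalize so that the right integral equals one. Translate $\bX_j$ to the origin and rotate the normal there to $(0,1)$. Locally the interfaces are graphs $Y=\eta_j(X)$ with $\eta_j\to0$ in $C^\infty$. Along a subsequence, $\bv$ converges to a constant $(W,U)$ with $\Lambda(U,W)\le\Lambda_T$, and $\bz_j\rightharpoonup\bz$ in $H^1_{\rm loc}(\mathbb R^2)$. The limit is nonzero by compactness of the trace. It is divergence-free in $Y>0$, and
\begin{equation}\label{eq:weighted}
\int_{\mathbb R^2}\omega\,(|\bz|^2+|\nabla\bz|^2)<\infty .
\end{equation}
Let $\bph\in H^1(\mathbb R^2)^2$ have compact support and be divergence-free in $Y>0$. The fields $(\varphi_1,\varphi_2+\eta_j'\varphi_1)(X,Y-\eta_j(X))$ belong to $\mathbb V$ and converge to $\bph$ in $H^1$. Since $F_j\to0$ locally in $L^2$, we obtain $\cA_0(\bz,\bph)=0$, where $\cA_0$ is the form of the flat problem.

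\emph{Step 2: nonzero frequencies.}
Let $\bm g(k,Y)$ be smooth with compact support in $\{k\ne0,\ Y\ne0\}$. For each $k$, solve the adjoint flat problem with body force $\bm g(k,\cdot)$. As in Section~\ref{sec:flat}, this reduces to inverting $(N_f+N_s)^*$, which is possible because $\RE s>\Lambda(U,W)$. The inverse Fourier transform in $k$ gives a continuous field $\bph$ that is Schwartz on each half-plane. In $Y>0$ we have $\bph=\nabla^\perp\psi$, and both $\psi$ and the adjoint pressure are Schwartz.

Integration by parts gives $\cA_0(\bz,\bph)=\int\bz\cdot\overline{\check{\bm g}}$. On the other hand, let $\chi_r$ be a cutoff at radius $r$. The field $\chi_r\bph+\psi(X,|Y|)\nabla^\perp\chi_r$ is a test function of the kind allowed in Step~1. Letting $r\to\infty$ gives $\cA_0(\bz,\bph)=0$. Thus the Fourier transform of $\bz$ in $X$ is supported at $k=0$. Nonconstant polynomials in $X$ are excluded by \eqref{eq:weighted}, so $\bz=\bz(Y)$.

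\emph{Step 3: the zero frequency.}
Now \eqref{eq:weighted} gives $\int(1+|Y|)^{-1/2}|\bz|^2\dd Y<\infty$. This excludes nonzero constants and growing exponentials on either half-line. In the fluid, $z_2'=0$ and $(sz_1+Uz_1'-z_1'')'=0$. Hence $z_2=0$ and $z_1=z_1(0)e^{-mY}$, with $m$ evaluated at $k=0$. In the structure, $z_1=z_1(0)e^{sY/c_s}$ and $z_2=z_2(0)e^{sY/c_p}=0$. Continuity of the tangential stress reads $(m+\sqrt{\rho_s\mu_s})z_1(0)=0$. Since $\RE m>0$, we conclude that $\bz=\bm0$, a contradiction.
\end{proof}

We next turn a growing linear wave into an approximate solution of the nonlinear problem. Suppose that $s_\nu\to s_0$ with $\RE s_0>\Lambda_T/2$. Let $\mathcal P_j(\mathbb X)$ consist of the $\nu$-dependent finite sums of terms
\[
\tau^ie^{(j_1s_\nu+j_2\overline{s_\nu})\tau}Z_{i,j_1,j_2},\qquad i,j_1,j_2\in\{0,1,2,\dots\},\quad j_1+j_2=j,
\]
in which $i$ and $\|Z_{i,j_1,j_2}\|_{\mathbb X}$ are bounded uniformly in $\nu$. Define $\mathcal P_j(\mathbb Y)$ in the same way. Fix an integer $J\ge2$ and an amplitude $\delta=\delta(\nu)$. We need two assumptions for small $\nu$.

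\begin{assumption}\label{ass:delta}
We have $\delta\le\nu^3$, and $\delta^J\ge e^{-bT/\nu}$ for some $b<\RE s_0$. Moreover, either $\delta$ is a fixed power of $\nu$, or $\bv$ is independent of time.
\end{assumption}

\begin{assumption}\label{ass:wave}
There is a real $Z_1=(\be_1,q_1,\bw_1)\in\mathcal P_1(\mathbb X)$ such that
\[
\int_{-1}^0\|\be_1\|^2\dd\tau\ge c,\qquad
\int_{-T/\nu}^0\big(\|\cL Z_1\|^2+\|\cB Z_1\|^2\big)\dd\tau\le C\delta^{2J}.
\]
\end{assumption}

\begin{thm}\label{thm:abstract}
Under Assumptions~\ref{ass:delta} and~\ref{ass:wave}, for small $\nu$ there is a smooth, strictly admissible error that satisfies, in the original variables,
\[
\int_0^T\|\be\|^2\dd t\ge c\nu^3\delta^2,\qquad \cR(Z)\le C\delta^{2J+2}.
\]
Consequently, $K_\beta(\nu,T)\ge c\nu^3\delta^{2-2\beta(J+1)}$ for every $\beta>0$.
\end{thm}
\begin{proof}
\emph{Step 1: the linear problem for the correctors.}
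Let $2\le j\le J$ and $F\in\mathcal P_j(\mathbb Y)$. We claim that some $Z\in\mathcal P_j(\mathbb X)$ satisfies
\begin{equation}\label{eq:corrector}
\cB Z=0,\qquad\int_{-T/\nu}^0\|\cL Z-F\|^2\dd\tau\le C\delta^{2J}.
\end{equation}
Let $\cL_0$ be $\cL$ with $\bv$ frozen at time $T$. The exponents in $F$ converge to points with real part $j\RE s_0>\Lambda_T$. Near these points, $G(s)$ is holomorphic and uniformly bounded by Lemma~\ref{lem:resolvent}, and its derivatives are bounded by Cauchy's estimates. The function $\partial_s^i(e^{s\tau}G(s)F_0)$ solves $\cL_0Z=\tau^ie^{s\tau}F_0$ with $\cB Z=0$. Thus $\cL_0$ has a right inverse from $\mathcal P_j(\mathbb Y)$ to $\mathcal P_j(\mathbb X)\cap\ker\cB$. This proves the claim when $\bv$ is independent of time.

Otherwise, choose $N$ with $\nu^N\le\delta^J$. Taylor expansion in time gives $\cL=\sum_{i<N}(\nu\tau)^i\cL_i+O(|\nu\tau|^N)$. The operators $\cL_i$ with $i\ge1$, and the remainder, are of first order and act only on $\be$, so their bounds from $\mathbb X$ to $\mathbb Y$ are uniform. Solve successively
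\[
\cL_0Z^{(0)}=F,\qquad\cL_0Z^{(i)}=-\sum_{l=1}^i\tau^l\cL_lZ^{(i-l)},
\]
and put $Z:=\sum_{i<N}\nu^iZ^{(i)}$. Its residual is bounded by $\nu^Ne^{\tau\RE s_0}$ times a fixed polynomial in $|\tau|$. This proves \eqref{eq:corrector}. If $F$ is real, we take the real part of $Z$.

\emph{Step 2: the nonlinear expansion.}
For $j=2,\dots,J$, let $Z_j$ be given by Step~1 with $F_j:=-\sum_{i=1}^{j-1}\cQ(Z_i,Z_{j-i})$, which lies in $\mathcal P_j(\mathbb Y)$ by \eqref{eq:bilinear}. For $Z:=\sum_{j=1}^J\delta^jZ_j$ we have $\cB Z=\delta\cB Z_1$ and
\[
\cL Z+\cQ(Z,Z)=\delta\cL Z_1+\sum_{j=2}^J\delta^j(\cL Z_j-F_j)+\sum_{\substack{i,j\le J\\ i+j>J}}\delta^{i+j}\cQ(Z_i,Z_j).
\]
Both are $O(\delta^{J+1})$ in the space-time $L^2$ norm. At $\tau=-T/\nu$, the $\mathbb X$ norms of $Z$ and $\partial_\tau Z$ are at most $C\delta e^{-bT/\nu}\le C\delta^{J+1}$. Moreover, $\int_{-1}^0\|\be\|^2\dd\tau\ge c\delta^2$.

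\emph{Step 3: smoothing and scaling back.}
Extend each spatial coefficient of $Z$ to $\mathbb R^2$ and discard its frequencies above $1/h$, where $h:=\nu\delta^J$. In two dimensions, this truncation $f\mapsto f_h$ satisfies
\[
\|f-f_h\|_{H^i}\le h\|f\|_{H^{i+1}},\qquad\|f_h\|_{C^i}\le C\sqrt{\log(2/h)}\,\|f\|_{H^{i+1}}.
\]
The coefficients change by $O(\delta^{J+1})$ in $H^2\times H^1\times H^2$, so the bounds of Step~2 persist. Also, $\log(2/h)\le C/\nu$. In the original variables, the norms in the definition of admissibility are therefore at most $C\delta\nu^{-5/2}\le C\nu^{1/2}$. Scaling back multiplies each term of the loss by a positive power of $\nu$, and it multiplies the integral of $\|\be\|^2$ by $\nu^3$.
\end{proof}

\subsection{Lower bounds for two kinds of FSI solutions}
It remains to verify Assumption~\ref{ass:wave}. We do so with arbitrary polynomial accuracy for a general interface, and with exponential accuracy for the disc.

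\subsubsection{Example 1: A general interface}
Suppose that $\bv\cdot\bn>0$ somewhere on $\Gamma$ at time $T$. Then $\Lambda_T>0$ by Lemma~\ref{lem:scholte}. Choose a point of $\Gamma$ whose flat problem has a mode $Z^0(Y)$ with parameters $k>0$ and $s_0$, where $\RE s_0>\Lambda_T/2$. Set $s_\nu:=s_0$. After a rigid motion, the point is the origin and the fluid is locally $\{x_2>\eta(x_1)\}$, with $\eta(0)=\eta'(0)=0$. Introduce
\[
X:=\frac{x_1}\nu,\qquad Y:=\frac{x_2-\eta(x_1)}\nu,\qquad\xi:=\frac{x_1}{\sqrt\nu}.
\]
For a function $e^{\ii kX+s_0\tau}P(\xi,Y,\tau)$, the rescaled derivatives in $x_1$, $x_2$ and $t$ act on $P$ as
\[
\ii k+\sqrt\nu\,\partial_\xi-\eta'(\sqrt\nu\,\xi)\partial_Y,\qquad\partial_Y,\qquad s_0+\partial_\tau .
\]
All coefficients are smooth functions of $(\sqrt\nu\,\xi,\nu Y,\nu\tau)$. Thus $\cL$ and the first three components of $\cB$ have a Taylor expansion $\sum_i\nu^{i/2}\cM_i$. Here $\cM_0=\cM(k,s_0+\partial_\tau)$, and each $\cM_i$ is a differential operator with coefficients polynomial in $\xi,Y,\tau$.

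Consider finite sums of products $\chi(\xi)\tau^if(Y)$, with $\chi\in C_c^\infty(-1,1)$ and $f$ Schwartz on each closed half-line. For interface data, $f$ is a constant vector. Each $\cM_i$ preserves this class, and $\cM_0$ is onto. Indeed, $\mathcal D(k,\cdot)\not\equiv0$ by Lemma~\ref{lem:scholte}, so $\cM(k,s)^{-1}$ is meromorphic near $s_0$. The integral
\[
\frac{i!}{2\pi\ii}\oint\frac{e^{(s-s_0)\tau}}{(s-s_0)^{i+1}}\,\cM(k,s)^{-1}f\dd s
\]
over a small circle around $s_0$ is a polynomial in $\tau$ with Schwartz coefficients, and $\cM_0$ maps it to $\tau^if$.

Take $P_0:=\chi(\xi)Z^0(Y)$ with $\chi\not\equiv0$, and solve $\cM_0P_i=-\sum_{l=1}^i\cM_lP_{i-l}$ for $i\ge1$. Let $\chi_0\in C_c^\infty(\mathbb R)$ equal one near zero. For any integer $N\ge1$, define
\[
Z_1:=\nu^{1/4}\chi_0(\sqrt\nu\,Y)\,\RE\Big(e^{\ii kX+s_0\tau}\sum_{i<2N}\nu^{i/2}P_i\Big).
\]
Its support has length $O(\nu^{-1/2})$ in $X$, so $Z_1\in\mathcal P_1(\mathbb X)$. It vanishes near $\partial\Omega^\nu$. The Taylor remainders are $O(\nu^N)$ times powers of $1+|Y|+|\tau|$, and these powers are absorbed by the decay in $Y$ and the factor $e^{\tau\RE s_0}$. The cutoff error is smaller than every power of $\nu$. Hence
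\begin{equation}\label{eq:packet}
\int_{-T/\nu}^0\big(\|\cL Z_1\|^2+\|\cB Z_1\|^2\big)\dd\tau\le C\nu^{2N}.
\end{equation}
The fluid velocity of $Z^0$ is nonzero, so $\int_{-1}^0\|\be_1\|^2\dd\tau$ has a positive limit by the Riemann-Lebesgue lemma.

\begin{thm}\label{thm:general}
In the setting of Section~\ref{sec:model}, suppose that $\bv(\cdot,T)\cdot\bn>0$ at some point of $\Gamma$. Then, for every $\beta>0$ and every $M>0$,
\[
\lim_{\nu\to0}\nu^MK_\beta(\nu,T)=\infty .
\]
\end{thm}
\begin{proof}
We may assume that $M\ge4$ is an integer. Choose $J\ge2$ with $\beta(J+1)\ge2$, set $\delta:=\nu^M$, and take $N:=MJ$ in \eqref{eq:packet}. Theorem~\ref{thm:abstract} gives $K_\beta\ge c\nu^{3-2M}$.
\end{proof}

\begin{corollary}\label{cor:iff}
In the setting of Section~\ref{sec:model}, let $0<\beta\le1/2$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\bv\cdot\bn\le0$ on $\Gamma\times[0,T]$;
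\item[(ii)] for each $T'\in(0,T]$, $K_\beta(\nu,T')$ is bounded as $\nu\to0$;
\item[(iii)] for each $T'\in(0,T]$, $K_\beta(\nu,T')$ is bounded by a power of $1/\nu$ as $\nu\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} shows that (i) implies (ii), and (ii) implies (iii). If (i) fails, then by continuity it fails at some time $T'>0$, and Theorem~\ref{thm:general} contradicts (iii).
\end{proof}

\begin{remark}
If there is no net flux through $\partial\Omega$, as in a closed container, then $\int_\Gamma\bv\cdot\bn=0$, and (i) means that $\bv\cdot\bn\equiv0$. With $\bm g_1=\bm0$, any normal motion of the surface of the structure therefore rules out (iii). In particular, Theorem~\ref{thm:general} applies to the translation \eqref{eq:translation} for every $\Gamma$ and $T$, although all of its stresses and velocity gradients vanish.
\end{remark}

\subsubsection{Example 2: The expanding disc}
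Consider \eqref{eq:disc} with $U>0$. Here $\Lambda_T=\Lambda:=\Lambda(U,0)>0$. Choose $k>0$ and $s_0$ with $\mathcal D(k,s_0)=0$ and $\RE s_0>\Lambda/2$. We first take $\Omega$ to be a concentric disc $B_R$, $R>1$, and construct an exact mode.

Let $\theta$ be the polar angle, let $Y:=|\bX|-1/\nu$, and let $l$ be the integer nearest to $k/\nu$. Denote by $\mathbb V_l$ the fields in $\mathbb V$ whose polar components are $e^{\ii l\theta}$ times functions of $Y$. Different angular modes are orthogonal for $\cA$. For $\bm a\in\mathbb C^2$, prescribe on $\Gamma^\nu$ the angular and radial components $(-\ii a_1,a_2)e^{\ii l\theta}$. This trace has a lifting $\bph_{\bm a}=\nabla^\perp(e^{\ii l\theta}\phi(Y))$, linear in $\bm a$, with $\phi\in C_c^\infty(-1,1)$. Since $l\nu\to k>0$, we can choose $\phi$ to converge in $C^\infty$ as $\nu\to0$.

By \eqref{eq:garding}, $\cA$ is coercive on the fields that vanish on $\Gamma^\nu$. Hence there is a unique $\bz_{\bm a}\in\mathbb V_l$ with the given trace such that $\cA(\bz_{\bm a},\cdot)$ vanishes on these fields. It is holomorphic in $s$, and $\nu\|\bz_{\bm a}\|_{H^1}^2\le C|\bm a|^2$. Define a $2\times2$ matrix by
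\[
N_\nu(s)\bm a\cdot\overline{\bm a'}:=\frac\nu{2\pi}\cA(\bz_{\bm a},\bph_{\bm a'}).
\]
On bounded intervals of $Y$, the equations in polar coordinates converge to the flat equations with wavenumber $k$. Every weak $H^1_{\rm loc}$ limit of the profiles of $\bz_{\bm a}$ belongs to $H^1(\mathbb R)$ and solves the two half-line problems with boundary velocity $\bm a$. These solutions are unique, and $\bph_{\bm a'}$ is supported in $|Y|<1$. Therefore $N_\nu(s)\to N_f+N_s$. The convergence is locally uniform in $s$, since the matrices are holomorphic and locally bounded.

Hurwitz's theorem now gives $s_\nu\to s_0$ and unit vectors $\bm a_\nu\in\ker N_\nu(s_\nu)$. The field $\sqrt\nu\,\bz_{\bm a_\nu}$ defines a solution $Z^\nu$ of \eqref{eq:frozen} with $s=s_\nu$ and $F=0$. It is bounded in $\mathbb X$ by \eqref{eq:reg}. Its fluid velocity satisfies $\|\be^\nu\|_{L^2(\Gamma^\nu)}^2=2\pi$, so the multiplicative trace inequality gives $\|\be^\nu\|_{L^2(\{0<Y<1\})}\ge c$. Since $l\ne0$, taking the real part halves the squared norm on each circle. Thus
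\[
Z_1:=\RE(e^{s_\nu\tau}Z^\nu)
\]
satisfies Assumption~\ref{ass:wave} on $B_R$ with zero residual.

For a general container, choose $B_R\supset\overline\Omega$ and restrict $Z_1$ to $\Omega$. The only residual is then the trace on $\partial\Omega^\nu$, which we bound by Agmon's method of exponential weights. In the fluid annulus, write $\be^\nu=\nabla^\perp(\psi_0+\psi_1)$. Here $\psi_0$ comes from the lifting and is supported in $Y<1$, while $\psi_1\in H_0^2$ has angular mode $l$. Since $l/|\bX|\ge k/(2R)$, the form $\cA(\nabla^\perp\psi,\nabla^\perp\psi')$ is uniformly bounded and coercive in the $H^2$ norm on this mode of $H_0^2$. Replacing $(\psi,\psi')$ by $(e^{-\epsilon Y}\psi,e^{\epsilon Y}\psi')$ changes the form by at most $C\epsilon\|\psi\|_{H^2}\|\psi'\|_{H^2}$. For a small fixed $\epsilon>0$, testing with $\nabla^\perp(e^{2\epsilon Y}\psi_1)$ therefore gives
\[
\|e^{\epsilon Y}\psi_1\|_{H^2}\le C\|\psi_0\|_{H^2}\le C.
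\]
It follows that
\begin{equation}\label{eq:agmon}
\|\be^\nu\|_{L^2(\partial\Omega^\nu)}\le Ce^{-\kappa/\nu},\qquad\kappa:=\epsilon\operatorname{dist}(\Gamma,\partial\Omega).
\end{equation}

\begin{thm}\label{thm:disc}
Consider the solution \eqref{eq:disc} with any $U,\rho_s,\mu_s,\lambda_s>0$, and let $\Lambda=\Lambda(U,0)>0$.
\begin{enumerate}
\item[(a)] If $\Omega$ is a rectangle or a bounded smooth domain containing the closed unit disc, there is $\kappa>0$ such that, for all $\beta,T>0$,
\[
\liminf_{\nu\to0}\nu\log K_\beta(\nu,T)\ge\beta\min\{\Lambda T,\kappa\}.
\]
\item[(b)] If $\Omega$ is a concentric disc, then for all $T>0$ and $0<\beta\le1/2$,
\[
\Lambda\le\liminf_{\nu\to0}\frac{\nu\log K_\beta(\nu,T)}{2\beta T}
\le\limsup_{\nu\to0}\frac{\nu\log K_\beta(\nu,T)}{2\beta T}\le C_0U^2 .
\]
The first inequality holds for every $\beta>0$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $0<b<\RE s_0$ and $\delta:=e^{-bT/(J\nu)}$. In case (a), require also $bT\le\kappa$, with $\kappa$ from \eqref{eq:agmon}. Then Assumptions~\ref{ass:delta} and~\ref{ass:wave} hold, and Theorem~\ref{thm:abstract} yields
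\[
\liminf_{\nu\to0}\nu\log K_\beta\ge\big(2\beta(J+1)-2\big)\frac{bT}J .
\]
Letting $J\to\infty$ gives the lower bound $2\beta bT$. Since $\RE s_0>\Lambda/2$, this proves (a). In case (b), we let $b\to\RE s_0$ and then $\RE s_0\to\Lambda$. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
The power of $U$ in Theorem~\ref{thm:upper} is also optimal among rates independent of the structural parameters. For $r>0$, replacing $(U,\mu_s,\lambda_s,k,s)$ by $(rU,r^2\mu_s,r^2\lambda_s,rk,r^2s)$ multiplies $N_f+N_s$ by $r$ when $W=0$. Hence, for $\rho_s=1$ and $\mu_s=\lambda_s=U^2$, we have $\Lambda=\Lambda_1U^2$ with an absolute constant $\Lambda_1>0$. By contrast, the contracting disc has a fluid velocity with the same norms as the expanding one, and its constant $K_{1/2}$ is bounded as $\nu\to0$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
For planar FSI problems in the setting of Section~\ref{sec:model}, the Gr\"onwall rate $C\|\bv\|_\infty^2/\nu$ of~\cite{ZHS} can be replaced by $C_0U_+^2/\nu$, where $U_+$ is the largest velocity out of the structure. Among rates independent of the structural parameters, this is optimal up to the value of $C_0$. Outflow at the final time excludes every constant polynomial in $1/\nu$, even if the exponent of the loss is lowered or its terms are reweighted by powers of $\nu$. The obstruction belongs to the stationary-interface model, in which fluid crosses $\Gamma$. We do not claim it for an interface that moves with the fluid.

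The results are asymptotic as $\nu\to0$, and they concern the ratio of a small error to a power of a much smaller loss. They do not conflict with the computations of~\cite{ZHS} at $\nu=1$. We have proved exponential growth only for the disc, and we have not closed the gap between $\Lambda$ and $C_0U^2$. Lower bounds in three dimensions, and for the two-phase flow problem of~\cite{ZHS}, are left for future work.

\end{document}
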